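# Learning Model Predictive Control for Aperiodic Repetitive Tasks: Lempel–Ziv Regret Bounds for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning model predictive control (LMPC) for tasks that repeat themselves without having a period. The system is linear time-varying, uniformly controllable in $\nu$ steps, and stabilized with a common quadratic Lyapunov function. Its data are revealed $N$ steps ahead. For any fixed horizon $N\ge\nu+1$, we design an LMPC whose regret over $T$ steps, against the best trajectory in hindsight, is governed by the Lempel–Ziv complexity $z$ of the task. For unconstrained problems with smooth, strongly convex costs the regret is $O(z\log T)$. No controller has a better worst-case order when $\log T\le z\le T/\log T$. For bounded convex costs, and compact convex constraints that are robustly invariant and contain a neighborhood of a common equilibrium, the constraints always hold and the regret is $O(T^{8/9}(z\log T)^{1/9})$. In both settings the average regret vanishes almost surely on finite-alphabet stationary ergodic tasks of zero entropy. In a scalar example, positive entropy forces linear regret on every controller.

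## I. Introduction

Most automated tasks repeat, but few are periodic. A machine takes jobs from a small catalogue in an order it does not choose. A weekly tariff is interrupted by holidays. A shaft turns with a period that is not a multiple of the sampling time. In each case almost everything the controller meets has happened before, and it should be able to profit from this.

Learning Model Predictive Control (LMPC) uses recorded trajectories as terminal conditions, so that experience replaces a long horizon. It was introduced for tasks that restart from a fixed state [2]. For constrained linear-quadratic tasks of that kind, its fixed points are optimal under a linear independence condition on the active constraints [3].

Scianca, Rosolia and Borrelli [1] removed the restarts. Their controller aims at states recorded a whole number of periods earlier and charges the cost of returning from there to the current state. They prove recursive feasibility and a non-increasing open-loop cost, but not optimality. The period must be known, constant and an integer. Period mismatch has been studied in repetitive MPC for reference tracking [4], [5]; see [6] for a survey of MPC under dynamic operation.

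For arbitrary time-varying tasks, performance is measured by dynamic regret. In the smooth unconstrained case, MPC with a sufficiently long horizon and preview $N$ has regret $O(\lambda^NT)$ for some $\lambda<1$ [7], and there are lower bounds of the same form [8]. These results make no use of repetition, and for fixed $N$ the bound grows linearly in $T$.

A standard measure of repetition is the Lempel–Ziv complexity [9]. It controls the number of mistakes needed to predict a sequence [10], [11], and Lempel–Ziv parsing has been used for asymptotically optimal control of finite Markov environments [12]. A forecast alone does not solve our problem, because an $N$-stage optimization has no place for data beyond $N$ steps.

In this work we show that Lempel–Ziv complexity can replace the period in LMPC, with the horizon fixed at any value above the controllability index. Under the assumptions of Section II we prove three results.

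- For smooth, strongly convex, unconstrained tasks the regret is $O(z\log T)$, plus a quadratic term if repetitions are inexact (Theorem 3).
- For convex tasks with robustly invariant, strictly feasible hard constraints, the regret is $O(T^{8/9}(z\log T)^{1/9})$. No smoothness, strict convexity or independence of active constraints is needed (Theorem 4 and Corollary 1).
- The order $z\log T$ cannot be improved by any controller when $\log T\le z\le T/\log T$ (Theorem 5).

The proofs rest on one observation. The cost decrease in [1] uses periodicity to ensure that recorded stage costs are not counted more often than they were paid. This remains true whenever each record is reused at most once. The total improvement made by the optimizer is then limited by the novelty in the task, and we show that a small total improvement implies a small regret.

Several ingredients are borrowed. We compare multipliers of overlapping horizons, as [3] does at a fixed point. We use rotated costs [13], exponential decay of sensitivity [7], and smoothing through the conjugate function [14]. The forecaster is the halving algorithm [15] applied to Lempel–Ziv phrases, and we claim no novelty for its mistake bound.

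## II. Problem Definition

Consider the system

$$
x_{t+1}=f_t(v_t)=A_tx_t+B_tu_t+c_t,\qquad x_0=0,\qquad v_t=(x_t,u_t)\in\mathcal Z_t, \tag{1}
$$

with $x_t\in\mathbb R^n$ and stage cost $h_t(v_t)$. Write $F_t=[A_t\ B_t]$ and $E=[I\ 0]$. A *trajectory* is a sequence of pairs that obeys the dynamics.

Each time $t$ carries a *label* $w_t$ from an arbitrary set. Equal labels indicate equal or similar data $(f_t,h_t,\mathcal Z_t)$, and the label may be the data itself. At time $t$ the controller knows the labels and data up to time $t+N-1$. Its goal is to keep small the regret

$$
R_T=\sum_{t<T}h_t(v_t)-\min\sum_{t<T}h_t(\tilde v_t), \tag{2}
$$

where the minimum is over all sequences $\tilde v$ satisfying (1).

The *Lempel–Ziv complexity* $z_T$ is the least number of intervals $[i,j]$ partitioning $\{0,\dots,T-1\}$ such that each interval with $j>i$ has an integer $1\le P\le i$ with

$$
w_t=w_{t-P}\qquad\text{for } i\le t<j .
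$$

Thus $z_T$ counts how often the "period" has to be changed. A $P$-periodic task has $z_T\le P+1$, and every task has $z_{T+N}\le z_T+N$.

**Assumption 1 (Dynamics).** There are $a\in(0,1)$, $\kappa\ge1$ and $\nu\ge 1$ such that $\|A_t\|\le a$, $\|B_t\|\le\kappa$ and $|c_t|\le\kappa$ for all $t$. The $\nu$-step controllability matrix starting at any time has $n$-th singular value at least $1/\kappa$. The horizon satisfies $N\ge\nu+1$.

**Remark 1.** The bound on $A_t$ is meant after a preliminary feedback and a change of coordinates. It is no restriction for a constant controllable pair $(A,B)$. For varying pairs it asks for a common quadratic Lyapunov function. A shorter horizon cannot work in general for the scheme below: for a controllable time-invariant single-input system with $N\le n$, the two end states determine the whole plan.

We treat two classes of tasks.

**Assumption 2 (Smooth tasks).** There are no constraints. Each $h_t$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient, and $|\nabla h_t(0)|\le\kappa$. There are tolerances $\delta_t\in[0,1]$, unknown to the controller, such that $w_t=w_s$ implies

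$$
|f_t(v)-f_s(v)|+|\nabla h_t(v)-\nabla h_s(v)|\le(\delta_t+\delta_s)(1+|v|)\quad\text{for all }v. \tag{3}
$$

**Assumption 3 (Constrained tasks).** Equal labels have identical data, and $c_t=0$. Each $\mathcal Z_t$ is compact and convex, contains the unit ball, and lies in the ball of radius $\kappa$. Each $h_t:\mathcal Z_t\to[0,1]$ is continuous and convex. There is a set $\mathcal X$ with $E\mathcal Z_t=\mathcal X$ and $F_t\mathcal Z_t\subseteq\mathcal X$ for all $t$.

The last condition is robust control invariance: whatever comes next, an admissible input exists. The unit ball and the range $[0,1]$ are normalizations.

Throughout, $T\ge2$, $T'=T+N$, and logarithms are to base two. The letter $C$ denotes constants that depend only on $N$ and on $a,\kappa,\nu,\alpha,\beta$. A subscript indicates an additional dependence.

## III. Controller Design

We first choose the stage cost $\ell_t$ used in the predictions. We then match the present with the past, and build from the matched records a trajectory that supplies the terminal constraint. The design has a block length $L\ge N$ and a shrinking factor $\varepsilon$.

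### A. Stage Cost

For smooth tasks, $\ell_t=h_t$, $\varepsilon=0$, and $L$ is a large constant.

For constrained tasks, choose $\mu\in(0,\mu_0]$ and set

$$
L=\lceil\mu^{-3}\rceil,\qquad \varepsilon=\frac{4\kappa}{(1-a)L}.
$$

The constant $\mu_0\le1/2$ is so small that $L\ge N$, $\varepsilon<1$, and any state of norm at most $\mu_0$ can be steered to zero in $\nu$ steps with all pairs in the unit ball. With $\phi(s)=s^2/(1-s)$, define

$$
\ell_t(v)=\min\big\{(1-\mu)h_t(v')+\mu\phi(|v''|):\ v=(1-\mu)v'+\mu v'',\ v'\in\mathcal Z_t,\ |v''|<1\big\}, \tag{4}
$$

and $\ell_t(v)=+\infty$ if there is no such decomposition. The term $v''$ makes the controller keep some slack in reserve.

Write $\mathrm{Br}_\ell(v,\tilde v)=\ell(v)-\ell(\tilde v)-\langle\nabla\ell(\tilde v),v-\tilde v\rangle$ for the Bregman divergence.

**Lemma 1.** *Under Assumption 3, $\ell_t$ is nonnegative, closed and convex. Its domain is an open subset of $\mathcal Z_t$, on which it is differentiable. Let $v,\tilde v$ lie in the domain, with gradients $g,\tilde g$. Then:*

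*(a) $h_t(v)\le\ell_t(v)+\mu$. Also $\ell_t((1-\mu)v')\le h_t(v')$ for $v'\in\mathcal Z_t$, and $\ell_t\le1$ on the ball of radius $1/2$.*

*(b) $|g|\le2+2\langle g,v\rangle$ and $1+|g|\le(2+\ell_t(v)/\mu)^2$.*

*(c) $\mathrm{Br}_{\ell_t}(v,\tilde v)\ge\frac\mu4\,|g-\tilde g|^2\,\big(1+\max\{|g|,|\tilde g|\}\big)^{-3/2}$.*

*Proof.* The function (4) is an infimal convolution of closed convex functions with bounded domains. It is therefore closed and convex, and the minimum is attained. Its domain is $(1-\mu)\mathcal Z_t$ plus the open ball of radius $\mu$. Extending $h_t$ by $+\infty$ outside $\mathcal Z_t$, the conjugate is

$$
\ell_t^*(g)=(1-\mu)h_t^*(g)+\mu\psi(|g|),\qquad \psi(y)=\big(\sqrt{1+y}-1\big)^2 .
$$

Here $\psi'(y)=1-(1+y)^{-1/2}$ is concave and vanishes at zero, so $\psi'(y)/y\ge\psi''(y)$. Hence the Hessian of $\psi(|g|)$ is at least $\frac12(1+|g|)^{-3/2}I$. In particular $\ell_t^*$ is strictly convex, so $\ell_t$ has a unique subgradient at each point of its domain.

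Since $v\in\partial\ell_t^*(g)$ and

$$
\mathrm{Br}_{\ell_t}(v,\tilde v)=\ell_t^*(\tilde g)-\ell_t^*(g)-\langle v,\tilde g-g\rangle,
$$

the Hessian bound gives (c).

The first claim in (a) is convexity of $h_t$, and the others follow by taking $v''=0$.

For (b), if $|v^\circ|\le1/2$ then $1\ge\ell_t(v^\circ)\ge\langle g,v^\circ-v\rangle$. Maximizing over $v^\circ$ gives the first bound. The equality $\ell_t(v)=\langle g,v\rangle-\ell_t^*(g)$ and $h_t\ge0$ give

$$
\ell_t(v)\ge\mu\,\phi(\psi'(|g|))\ge\mu\big(\sqrt{1+|g|}-2\big),
$$

which is the second. ∎

### B. Local Periods

**Forecaster.** The forecaster works in phases. A phase that starts at time $i$ has the candidate periods $P\in\{1,\dots,i\}$. To predict $w_t$, each remaining candidate votes for $w_{t-P}$. The plurality wins, with ties decided by the smallest candidate. When $w_t$ is revealed, the candidates that voted wrongly are deleted. If none remains, a new phase starts at $t+1$. Time $0$ is a phase by itself and counts as a mistake.

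To forecast several steps ahead, we feed a copy of the forecaster its own predictions. Some candidate survives this process.

**Blocks and keys.** For $b\ge-1$, block $b$ is the set $I_b$ of nonnegative times in $[bL,(b+2)L)$. For $b\ge1$ let

$$
m_b=L\,2^{\lceil\log\log(b+2)\rceil}.
$$

The *key* of block $b$ consists of $b\bmod3$ and a word indexed by $[bL-m_b,(b+2)L+m_b)$. This word has blanks at negative times, the true labels before $bL$, and from $bL$ on the forecast made from $w_0,\dots,w_{bL-1}$.

The *source* $\sigma(b)$ is the latest earlier block with the same key. The *local period* is $P_b=(b-\sigma(b))L$. A block without a source is *new*; this includes blocks $-1$ and $0$. By construction, **$\sigma$ is injective** and $\sigma(b)\le b-3$.

### C. Safe Trajectory

Each block has a *replay* $v^b_t=(x^b_t,u^b_t)$, $t\in I_b$, and weights

$$
\lambda_b(t)=\max\Big\{0,\ 1-\frac{|t+\frac12-(b+1)L|}{L}\Big\}. \tag{5}
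$$

The weights sum to one over $b$ and to at most $L$ over $t$. They are at least $1/(2L)$ on $I_b$ and vanish at all other times $t\ge0$. Also $\sum_b|\lambda_b(t+1)-\lambda_b(t)|\le2/L$.

The replay of a new block starts at the zero state and uses zero input. For smooth tasks we do the same if the source is *oversized*, meaning that $\sum_s\lambda_{\sigma(b)}(s)|v_s|^2>L^2$.

Every other block copies the closed-loop record, $v^b_t=v_{t-P_b}$, before the first time $\tau\in I_b$ with $w_\tau\ne w_{\tau-P_b}$. From $\tau$ on it follows a backup that starts at the recorded state $x_{\tau-P_b}$:

- For smooth tasks the backup applies zero input.
- For constrained tasks, take a minimizing decomposition $(v',v'')$ of $v_{\tau-P_b}$ in (4), and set $x'_\tau=Ev'$ and $x''_\tau=Ev''$. For $t\ge\tau$ choose $u'_t$ with $(x'_t,u'_t)\in\mathcal Z_t$, and set
$$
v^b_t=(1-\mu)(x'_t,u'_t)+\mu(x''_t,0),\qquad x'_{t+1}=F_t(x'_t,u'_t),\qquad x''_{t+1}=A_tx''_t .
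$$

At the last time $t$ of a block we put $x^b_{t+1}=f_t(v^b_t)$.

The *safe trajectory* $\hat v=(\hat x,\hat u)$ is driven by a convex combination of the replayed inputs:

$$
\bar v_t=(\bar x_t,\bar u_t)=\sum_b\lambda_b(t)v^b_t,\qquad \hat u_t=(1-\varepsilon)\bar u_t,\qquad \hat x_{t+1}=f_t(\hat v_t),\quad \hat x_0=0 . \tag{6}
$$

Since $\varepsilon=0$ or $c_t\equiv0$, we have $\hat v_t=(1-\varepsilon)(\bar v_t+(e_t,0))$, where $e_0=0$ and

$$
e_{t+1}=A_te_t+\sum_b\lambda_b(t)\big(f_t(v^b_t)-x^b_{t+1}\big)+\sum_b\big(\lambda_b(t)-\lambda_b(t+1)\big)x^b_{t+1}. \tag{7}
$$

### D. LMPC Formulation

At time $t$ the controller solves

$$
\begin{aligned}
V_t=\min\ &\sum_{k=t}^{t+N-1}\ell_k(v_{k|t})\\
\text{s.t. }\ &x_{k+1|t}=f_k(v_{k|t}),\qquad x_{t|t}=x_t,\qquad x_{t+N|t}=\hat x_{t+N},
\end{aligned} \tag{8}
$$

and applies $u_t=u_{t|t}$ from any minimizer.

The scheme is causal. The state $\hat x_{t+N}$ involves only blocks with $bL\le t+N-1$, and their sources lie before time $(b-1)L<t$.

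**Remark 2.** Unlike in [1], the convex multipliers are fixed, so a terminal cost would be a constant and is omitted. Problem (8) has the same size at all times, and only the latest record for each key is needed. The forecaster, as described, scans up to $t$ candidates per predicted label. We do not optimize this bookkeeping.

## IV. Properties

We first prove feasibility and a cost identity, and bound the novelty in a task. The regret bounds follow from these.

Extend each plan by setting $v_{k|t}=v_k$ for $k<t$ and $v_{k|t}=\hat v_k$ for $k\ge t+N$. Put $v_{k|-1}=\hat v_k$. Each $v_{\cdot|t}$ is then a trajectory, and it differs from $v_{\cdot|t-1}$ only on $[t,t+N)$.

### A. Recursive Feasibility

**Theorem 1 (Recursive feasibility).** *Consider system (1) controlled by the LMPC (8). Let Assumption 1 and either Assumption 2 or Assumption 3 hold. Then for every $t\ge0$, Problem (8) has a minimizer of finite cost, and $v_t\in\mathcal Z_t$. For constrained tasks, moreover,*

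$$
\ell_t(\hat v_t)\le\varepsilon+\sum_b\lambda_b(t)\,\ell_t(v^b_t). \tag{9}
$$

*Proof.* The restriction of $v_{\cdot|t-1}$ to $[t,t+N)$ satisfies the constraints of (8). For smooth tasks, strong convexity then gives a minimizer.

For constrained tasks we use induction on $t$. Every replayed pair needed at time $t$ has finite cost. Indeed, it is either an earlier closed-loop pair with the same label, or a backup pair with $|x''|<1$.

Replays obey the dynamics exactly, so the first sum in (7) vanishes. Hence, for $k<t+N$,

$$
|e_k|\le\frac{2\kappa}{(1-a)L}=\frac\varepsilon2 .
$$

Thus $\hat v_k=(1-\varepsilon)\bar v_k+\varepsilon v^\circ$ with $|v^\circ|\le1/2$. Convexity and Lemma 1(a) give (9) at time $k$.

The candidate $v_{\cdot|t-1}$ therefore has finite cost. A minimizer exists because each $\ell_k$ is closed with bounded domain, and these domains lie in the sets $\mathcal Z_k$. ∎

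### B. Cost Decrease

Define the improvement, the gradients and their revision at time $t$ by

$$
d_t=\sum_{k=t}^{t+N-1}\big[\ell_k(v_{k|t-1})-\ell_k(v_{k|t})\big],\qquad
g_{k|t}=\nabla\ell_k(v_{k|t}),\qquad
\gamma_t=\sum_{k=t}^{t+N-1}|g_{k|t}-g_{k|t-1}| .
$$

The costs are differentiable on open domains, so (8) has multipliers with

$$
g_{k|t}=E^\top p_{k|t}-F_k^\top p_{k+1|t},\qquad t\le k<t+N .
$$

Write $g_t=g_{t|t}$ and $p_t=p_{t|t}$.

We will use the following consequence of Assumption 1. For any vectors $\pi_s,\dots,\pi_{s+\nu}$,

$$
|\pi_s|\le C\sum_{k=s}^{s+\nu-1}|E^\top\pi_k-F_k^\top\pi_{k+1}| . \tag{10}
$$

To see this, steer the system without its offsets $c_k$ from the state $\pi_s$ at time $s$ to zero at time $s+\nu$, using pairs $\xi_k$ with $|\xi_k|\le C|\pi_s|$. Then $\sum_k\langle E^\top\pi_k-F_k^\top\pi_{k+1},\xi_k\rangle$ telescopes to $|\pi_s|^2$.

**Theorem 2 (Cost decrease).** *Under the assumptions of Theorem 1,*

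$$
d_t=\sum_{k=t}^{t+N-1}\mathrm{Br}_{\ell_k}(v_{k|t-1},v_{k|t})\ge0, \tag{11}
$$

$$
\sum_{t\le T}d_t+V_T=\sum_{t<T'}\ell_t(\hat v_t)-\sum_{t<T}\ell_t(v_t). \tag{12}
$$

*Moreover, for every trajectory $\tilde v$, with $y_t=x_t-\tilde x_t$,*

$$
\langle g_t,v_t-\tilde v_t\rangle\le\langle p_t,y_t\rangle-\langle p_{t+1},y_{t+1}\rangle+C\gamma_{t+1}|y_{t+1}| . \tag{13}
$$

*Proof.* The trajectories $v_{\cdot|t-1}$ and $v_{\cdot|t}$ have the same states at times $t$ and $t+N$. Hence $\sum_k\langle g_{k|t},v_{k|t-1}-v_{k|t}\rangle$ telescopes to zero, which gives (11). Summing the definition of $d_t$ gives (12).

The left side of (13) equals $\langle p_t,y_t\rangle-\langle p_{t+1|t},y_{t+1}\rangle$. Since $N\ge\nu+1$, the horizons at times $t$ and $t+1$ share the stages $t+1,\dots,t+\nu$. Applying (10) to the difference of their multipliers gives $|p_{t+1}-p_{t+1|t}|\le C\gamma_{t+1}$. ∎

Identity (12) replaces the return-cost argument of [1]. Its right side is small because $\hat v$ is close to a rearrangement of $v$.

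### C. Novelty of a Task

Fix $T$ and consider only the blocks with $bL<T'$. Let $K$ be the number of new ones. For $b\ge1$, let $\tau_b$ be the first time in $[bL,T')$ at which the forecaster makes a mistake, or $T'$ if there is none. Set

$$
k_b=\min\big\{m_b,\ bL,\ \max\{0,\tau_b-(b+2)L\}\big\}.
$$

The forecast made at $bL$ is correct before $\tau_b$. Hence, if $k=\min\{k_b,k_{\sigma(b)}\}\ge1$, then

$$
w_t=w_{t-P_b}\qquad\text{for } bL-k\le t<(b+2)L+k, \tag{14}
$$

and all times in (14) lie in $[0,T')$.

**Lemma 2.** *We have $K\le CLz_T\log T$ and $\sum_{b\ge1}4^{-k_b/L}\le Cz_T\log T$.*

*Proof.* Let $z=z_{T'}\le z_T+N$ and fix an optimal partition of $[0,T')$. If a phase starts inside one of its intervals $[i,j]$, before $j$, then the period of that interval is a candidate and survives through time $j-1$. So each interval contains at most one phase start, and there are at most $z$ phases. A mistake deletes at least half of the candidates. The number $M$ of mistakes before $T'$ is therefore at most $z(1+\log T')$.

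We have $4^{-m_b/L}\le(b+2)^{-2}$, and $4^{-b}$ is summable. For each $\tau$,

$$
\sum_{b:\,bL\le\tau}4^{-\max\{0,\tau-(b+2)L\}/L}\le4 .
$$

Since $\tau_b$ takes at most $M+1$ values, the second bound follows.

For the first bound, we count the key words of a given length $\Lambda$. Let $i$ be the start of the phase containing $bL$. At most $z\Lambda$ blocks have $i>bL-\Lambda$.

For any other block, some candidate $P\le i$ survives the whole forecast. The true labels followed by the forecast then repeat with lag $P$ from time $i$ on. A window of length $\Lambda$ that does not lie entirely before $bL$ starts after $i$, so it can be shifted back by $P$ without changing its content. Repeating this shows that the key word occurs in $w_0\cdots w_{bL-1}$.

The word $w_0\cdots w_{T'-1}$ has at most $z\Lambda$ distinct subwords of length $\Lambda$, because the leftmost occurrence of a subword contains the last position of some interval of the partition. So there are at most $6z\Lambda$ keys with words of length $\Lambda$.

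The lengths that occur have the form $2L(1+2^j)$ with $2^j\le2\log(T'+2)$. Summing over $j$ proves the claim, since $K-2$ is at most the number of distinct keys. ∎

### D. Performance for Smooth Tasks

We need a sensitivity estimate of the type used in [7].

**Lemma 3.** *Under Assumption 1 there is $\rho\in(0,1)$, depending only on $a,\kappa,\alpha,\beta$, with the following property. Suppose that for $i\le k<j$ we have $y_k=E\xi_k$ and*

$$
|y_{k+1}-F_k\xi_k|\le\omega_k,\qquad |E^\top\pi_k-F_k^\top\pi_{k+1}-q_k|\le\omega_k,
$$

*where $\langle q_k,\xi_k\rangle\ge\alpha|\xi_k|^2$ and $|q_k|\le\beta|\xi_k|$. Then for $i\le t<j$,*

$$
|\xi_t|^2+|\pi_t|^2\le C\Big(\rho^{t-i}|y_i|^2+\rho^{j-t}|\pi_j|^2+\sum_{k=i}^{j-1}\rho^{|k-t|}\omega_k^2\Big).
$$

*Proof.* Let $\rho\ge\max\{a,1/2\}$ and $\theta_k=\rho^{|k-t|}$. Let $Y$ be the quantity in parentheses, and put

$$
X=\sum_{k=i}^{j-1}\theta_k|\xi_k|^2,\qquad \Pi=\sum_{k=i}^{j}\theta_k|\pi_k|^2 .
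$$

The state component of the second hypothesis gives $|\pi_k|\le a|\pi_{k+1}|+\beta|\xi_k|+\omega_k$. By Minkowski's inequality,

$$
\sqrt\Pi\le\sqrt a\sqrt\Pi+\beta\sqrt X+2\sqrt Y .
$$

So $\Pi\le C(X+Y)$, with $C$ independent of $\rho$. The hypotheses also give

$$
\alpha|\xi_k|^2\le\langle\pi_k,y_k\rangle-\langle\pi_{k+1},y_{k+1}\rangle+\omega_k(|\xi_k|+|\pi_{k+1}|).
$$

Multiply by $\theta_k$ and sum by parts, using $|\theta_k-\theta_{k-1}|\le2(1-\rho)\theta_k$ and $|y_j|\le C|\xi_{j-1}|+\omega_{j-1}$. This yields

$$
\alpha X\le C(1-\rho)(X+Y)+C\sqrt{Y(X+Y)} .
$$

For $\rho$ close enough to one we obtain $X\le CY$, and then $\Pi\le CY$. ∎

**Theorem 3 (Regret, smooth tasks).** *Consider system (1) controlled by the LMPC (8). Let Assumptions 1 and 2 hold. There is $L_0$, depending only on $N,a,\kappa,\nu,\alpha,\beta$, such that for every $L\ge L_0$ and all $T\ge2$,*

$$
R_T\le C_L\Big(z_T\log T+\sum_{t<T}\delta_t^2\Big).
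$$

*Proof.* Let $W$ denote the quantity in parentheses. Let $v^*$ be the optimal trajectory on $[0,T')$ with free final state. Its multipliers satisfy

$$
\nabla h_t(v^*_t)=E^\top p^*_t-F_t^\top p^*_{t+1},\qquad p^*_{T'}=0 .
$$

Apply Lemma 3 with $\xi=v^*$, $\pi=p^*$, $q_k=\nabla h_k(v^*_k)-\nabla h_k(0)$ and $\omega_k=\kappa$. It gives $|v^*_t|+|p^*_t|\le C$.

Define the rotated cost $r_t(v)=\mathrm{Br}_{h_t}(v,v^*_t)$. It lies between $\frac\alpha2|v-v_t^*|^2$ and $\frac\beta2|v-v_t^*|^2$. For any trajectory $\tilde v$ from zero and any $1\le S\le T'$,

$$
\sum_{t<S}\big[h_t(\tilde v_t)-h_t(v^*_t)\big]=\sum_{t<S}r_t(\tilde v_t)-\langle p^*_S,\tilde x_S-x^*_S\rangle . \tag{15}
$$

The last term is at most $r_{S-1}(\tilde v_{S-1})+C$ in absolute value. Put

$$
\Phi=\sum_{t<T}r_t(v_t),\qquad \hat\Phi=\sum_{t<T'}r_t(\hat v_t),\qquad D=\sum_{t\le T}d_t+\sum_{k=T}^{T'-1}r_k(v_{k|T}).
$$

Applying (15) with $S=T$ to the closed loop and to the minimizer in (2) gives $R_T\le2\Phi+C$. The trajectories $\hat v$ and $v_{\cdot|T}$ have the same state at $T'$, so (12) and (15) give

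$$
D=\hat\Phi-\Phi . \tag{16}
$$

*Step 1: the improvement bounds the regret.* Let $y_t=x_t-x^*_t$. We have $\alpha|v_t-v^*_t|^2\le\langle g_t-\nabla h_t(v^*_t),v_t-v^*_t\rangle$. Summing and using (13),

$$
\alpha\sum_{t<T}|v_t-v^*_t|^2\le|p_T-p^*_T||y_T|+C\sum_{t=1}^T\gamma_t|y_t| .
$$

By (11), $\gamma_t^2\le Cd_t$. By the definition of $D$, $|y_T|^2\le CD$. Applying (10) to $p_{k|T}-p^*_k$ gives $|p_T-p^*_T|^2\le CD$. Young's inequality now yields

$$
\Phi\le CD . \tag{17}
$$

*Step 2: blending costs little.* Define

$$
Q_b=\sum_{t\in I_b,\ t<T'}\lambda_b(t)r_t(v^b_t),\qquad Q=\sum_bQ_b .
$$

Oversized sources are ignored, so all replays are bounded by $C_L$. The residual $f_t(v^b_t)-x^b_{t+1}$ vanishes unless $v^b_t$ is a copied pair. In that case (3) bounds it by $C_L(\delta_t+\delta_{t-P_b})$. Each time is copied at most twice, because $\sigma$ is injective.

In the last sum of (7) the coefficients add up to zero, so we may replace $x^b_{t+1}$ by $x^b_{t+1}-x^*_{t+1}$. The norm of this difference is at most $|v^b_{t+1}-v^*_{t+1}|$ if $t+1\in I_b$, and at most $C|v^b_t-v^*_t|$ otherwise. Since $L^{-2}\le2\lambda_b/L$ on $I_b$ and $\|A_t\|\le a$,

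$$
\sum_{t<T'}|e_t|^2\le CQ/L+C_LW .
$$

Smoothness and Young's inequality give

$$
r_t(\hat v_t)\le(1+L^{-1/2})\,r_t(\bar v_t)+CL^{1/2}|e_t|^2 .
$$

By convexity of $r_t$, it follows that

$$
\hat\Phi\le(1+CL^{-1/2})\,Q+C_LW . \tag{18}
$$

*Step 3: a replay costs about as much as its source.* For a source block $b'$ put $\Phi_{b'}=\sum_s\lambda_{b'}(s)r_s(v_s)$. All sources lie in $[0,T)$ and $\sigma$ is injective, so

$$
\sum_b\Phi_{\sigma(b)}\le\Phi . \tag{19}
$$

If $b$ is new, its replay is bounded by $C$, so $Q_b\le CL$.

If the source of $b$ is oversized, again $Q_b\le CL$, while $\Phi_{\sigma(b)}\ge\alpha L^2/4-CL$. Hence $Q_b\le\Phi_{\sigma(b)}$ for large $L$.

For the remaining blocks let $k=\min\{k_b,k_{\sigma(b)}\}$. If $k=0$, then $Q_b\le C_L=C_L\rho^k$.

Suppose $k\ge1$. On the interval in (14), apply Lemma 3 to

$$
\xi_l=v^*_l-v^*_{l-P_b},\qquad \pi_l=p^*_l-p^*_{l-P_b},\qquad q_l=\nabla h_l(v^*_l)-\nabla h_l(v^*_{l-P_b}).
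$$

Condition (3) implies $\|F_l-F_{l-P_b}\|\le\delta_l+\delta_{l-P_b}$, and $v^*,p^*$ are bounded. So we may take $\omega_l=C(\delta_l+\delta_{l-P_b})$. Put $\bar\delta_t^2=\sum_{l<T'}\rho^{|l-t|}\delta_l^2$. For $t\in I_b$ and $s=t-P_b$ we obtain

$$
|v^*_t-v^*_s|+\delta_t+\delta_s\le C\Delta,\qquad \Delta^2=\rho^k+\bar\delta_t^2+\bar\delta_s^2 .
$$

The function $r_t-r_s$ is at most $C\Delta^2$ at $v^*_s$. By (3), its gradient has norm at most $C_L\Delta$ on the segment from $v^*_s$ to $v_s$. Since $v^b_t=v_s$,

$$
r_t(v^b_t)\le r_s(v_s)+C_L\Delta|v_s-v^*_s|+C\Delta^2\le(1+L^{-1/2})\,r_s(v_s)+C_L\Delta^2 .
$$

Take $L$ so large that $\rho^L\le1/4$. Then $\rho^k\le4^{-k_b/L}+4^{-k_{\sigma(b)}/L}$. Also $\sum_t\bar\delta_t^2\le CW$. Summing over all blocks, and using (19), Lemma 2 and injectivity, gives

$$
Q\le(1+L^{-1/2})\,\Phi+C_LW . \tag{20}
$$

*Step 4: conclusion.* Equations (16), (18) and (20) give $D\le CL^{-1/2}\Phi+C_LW$. With (17),

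$$
\Phi\le CL^{-1/2}\Phi+C_LW,
$$

where $C$ does not depend on $L$. For large $L$ the first term on the right is at most $\Phi/2$. Hence $R_T\le2\Phi+C\le C_LW$. ∎

### E. Performance under Hard Constraints

Near the boundary of the constraints the multipliers of (8) can be very large, and (17) is no longer available. We show instead that the multipliers are bounded at most times.

**Theorem 4 (Regret, constrained tasks).** *Consider system (1) controlled by the LMPC (8). Let Assumptions 1 and 3 hold, and let $0<\mu\le\mu_0$. Then for all $T\ge2$,*

$$
R_T\le C\big(\mu T+\mu^{-8}z_T\log T\big).
$$

*The same bound holds against feasible trajectories with any initial state.*

*Proof. Step 1: the total improvement is small.* Let $D=\sum_{t\le T}d_t+V_T$.

The replay of a new block costs at most $1$ per step. A copied pair costs exactly what it cost when it was recorded. At a mismatch time $\tau$,

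$$
\ell_\tau(v^b_\tau)\le1+\mu\phi(|v''|)\le1+\ell_{\tau-P_b}(v_{\tau-P_b}).
$$

After $\tau$ we have $|x''_t|\le a$, so the backup costs at most $1+\phi(a)$ per step.

By (14), a mismatch requires $k_b=0$ or $k_{\sigma(b)}=0$. By Lemma 2 and injectivity, at most $Cz_T\log T$ blocks have one. Injectivity also shows that the weighted costs of all sources add up to at most $\sum_{t<T}\ell_t(v_t)$. Hence (9), (12) and Lemma 2 give

$$
D\le\varepsilon T'+CL(K+z_T\log T)\le C\big(\mu^3T+\mu^{-6}z_T\log T\big). \tag{21}
$$

*Step 2: a local bound on the multipliers.* Put $\chi_t=d_t/\mu$ for $t<T$ and $\chi_T=(d_T+V_T)/\mu$, so that $\sum_{t\le T}\chi_t=D/\mu$. Let

$$
G_t=1+\sum_{k=t}^{t+N-1}|g_{k|t}| .
$$

By (10), $|p_t|\le CG_t$. By Lemma 1(b), $G_T\le C(1+\chi_T^2)$. Lemma 1(c) and (11) give

$$
\gamma_t\le C\chi_t^{1/2}(G_t+\gamma_t)^{3/4}. \tag{22}
$$

By Young's inequality, for every $\eta\in(0,1)$,

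$$
\gamma_t\le\eta G_t+C_\eta\chi_t^2 . \tag{23}
$$

Following each planned gradient until its stage is executed, or until time $T$, shows that for $t\le T$

$$
G_t\le1+\sum_{k=t}^{\min\{t+N,T\}-1}(|g_k|+\gamma_{k+1})+G_T\,\mathbf 1_{\{t>T-N\}} . \tag{24}
$$

Lemma 1(b) and (13) with $\tilde v=0$ give

$$
|g_t|\le2+2\langle p_t,x_t\rangle-2\langle p_{t+1},x_{t+1}\rangle+C\gamma_{t+1}. \tag{25}
$$

Fix $s\le T$ and $\varrho\in[1/2,1)$. Put $\theta_t=\varrho^{|t-s|}$ and $\Sigma=\sum_{t\le T}\theta_tG_t$. Weights at distance at most $N$ differ by a factor of at most $2^N$. Sum (24) and (25) with these weights, the latter by parts, and use $|\langle p_t,x_t\rangle|\le CG_t$. This gives

$$
\Sigma\le\frac C{1-\varrho}+C(1-\varrho)\Sigma+C\sum_{t\le T}\theta_t\gamma_t+C\theta_TG_T,
$$

with $C$ independent of $\varrho$. Insert (23), and fix $\eta$ and $1-\varrho$ so small that the terms in $\Sigma$ can be absorbed on the left. We obtain

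$$
G_s\le C\Big(1+\sum_{t\le T}\varrho^{|t-s|}\chi_t^2\Big). \tag{26}
$$

*Step 3: summing the regret.* Call $s\le T$ *calm* if $\sum_{t\le T}\varrho^{|t-s|/2}\chi_t\le1$. Summing this expression over $s$ shows that at most $CD/\mu$ times are not calm.

At a calm time $s$ we have $\chi_s\le1$, and $G_s\le C$ by (26). Then (23) gives $\gamma_s\le C$, and (22) gives $\gamma_s\le C\sqrt{\chi_s}$.

Let $v^*$ be any feasible trajectory. Put $\tilde v=(1-\mu)v^*$ and $S_t=\langle p_t,x_t-\tilde x_t\rangle$. If $t$ and $t+1$ are both calm, then Lemma 1(a), convexity and (13) give

$$
h_t(v_t)-h_t(v^*_t)\le\mu+\langle g_t,v_t-\tilde v_t\rangle\le\mu+S_t-S_{t+1}+C\sqrt{\chi_{t+1}} .
$$

These steps form at most $1+CD/\mu$ runs. On each run the terms $S_t-S_{t+1}$ add up to at most $C$. There are at most $CD/\mu$ other steps, and each contributes at most $1$. By the Cauchy–Schwarz inequality,

$$
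\sum_{t<T}\big[h_t(v_t)-h_t(v^*_t)\big]\le\mu T+C\sqrt{TD/\mu}+C(1+D/\mu)\le C\big(1+\mu T+D/\mu^2\big).
$$

Substituting (21) completes the proof. ∎

**Corollary 1 (No tuning).** *Under Assumptions 1 and 3, the LMPC can be restarted so that, with no advance knowledge of $T$ or $z_T$, the constraints always hold and*

$$
R_T\le C\,T^{8/9}(z_T\log T)^{1/9}\qquad\text{for all }T\ge2 .
$$

*Proof.* We first show that the closed loop can return to the origin in $O(1/\mu)$ steps. Its current state belongs to a planned pair of finite cost. It therefore has the form $(1-\mu)x'+e$, with $x'\in\mathcal X$ and $|e|\le\mu$.

Generate a feasible trajectory $v'_k$ from $x'$ and apply $u_k=s_ku'_k$. Here $s_k$ decreases from $1-\mu$ to zero in steps of $(1-a)\mu/\kappa$, the last possibly shorter. Then $v_k=s_kv'_k+(e_k,0)$, where

$$
e_{k+1}=A_ke_k+(s_k-s_{k+1})x'_{k+1}.
$$

By induction $|e_k|\le\mu\le1-s_k$, so $v_k\in\mathcal Z_k$. Once $s_k=0$, the state can be steered to zero in $\nu$ steps, by the choice of $\mu_0$.

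At time $t$ compute $i=\lceil\log(t+2)\rceil$ and $j=\lceil\log z_{t+1}\rceil$, and use

$$
\mu=\min\big\{\mu_0,\ (i2^{j-i})^{1/9}\big\}.
$$

Whenever $(i,j)$ changes, return to the origin, discard the records, and restart the block count with the pair that is then current. The forecaster is never restarted. The proof of Lemma 2 therefore applies to each run, with $z$ and the logarithm evaluated at the absolute end time of the run.

By Theorem 4, a run with the pair $(i,j)$, together with its return, contributes at most $C(\mu2^i+\mu^{-8}i2^j)$ to the regret. If $\mu<\mu_0$, this is at most $C2^{8i/9}(i2^j)^{1/9}$. If $\mu=\mu_0$, the trivial bound $C2^i$ gives the same estimate.

Each pair is used at most once, and $2^i\le2(T+1)$, $2^j\le2z_T$. Summing the two geometric series proves the claim. ∎

### F. Limits of Any Controller

Consider the scalar problem

$$
x_{t+1}=u_t,\qquad h_t(x,u)=\tfrac15\Big[(x-w_t)^2+\tfrac14(u-x)^2\Big],\qquad w_t\in\{0,1\}. \tag{27}
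$$

For $N\ge2$ it satisfies Assumptions 1 and 2 with $\nu=1$ and $\delta_t=0$. With $\mathcal Z_t=[-1,1]^2$ it satisfies Assumption 3.

**Theorem 5 (Lower bounds).** *Consider (27), with or without these constraints, under any possibly randomized controller with preview $N$. There is $c>0$, depending only on $N$, such that the following hold.*

*(a) If $T$ is large enough in terms of $N$ and $\log T\le z\le T/\log T$, then some task with $z_T\le z$ has $\mathbb ER_T\ge cz\log T$.*

*(b) If $w$ is a stationary process with entropy rate $H$, then $\mathbb ER_T\ge cH^2(T-N)$.*

*Proof.* Clipping states to $[0,1]$ does not increase the cost. So the optimal states $x^*_t$ lie in $[0,1]$, the constraints do not affect them, and

$$
R_T\ge\tfrac15\sum_{t<T}(x_t-x^*_t)^2,\qquad 6x^*_t-x^*_{t-1}-x^*_{t+1}=4w_t\quad(1\le t<T).
$$

Take two tasks that agree before a time $\tau\in[N,T)$, the first with $w_\tau=1$ and the second with $w_\tau=0$. Let $y$ be the difference of their optimal states. Since $|y_t|\le1$, the equation at $\tau$ gives $y_\tau\ge1/3$.

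We have $y_0=0$ and $y_{t+1}=6y_t-y_{t-1}$ for $1\le t<\tau$. So $y_1,\dots,y_\tau$ are positive, and $y_{t+1}\le6y_t$ in this range. Hence $y_{\tau-N+1}\ge2\cdot6^{-N}$, whatever the later labels are.

The state $x_{\tau-N+1}$ is chosen before $w_\tau$ is revealed. For a random task put $\pi_\tau=\Pr(w_\tau=1\mid w_0,\dots,w_{\tau-1})$. Given the earlier labels, the variance of $x^*_{\tau-N+1}$ is at least $4\cdot36^{-N}\pi_\tau(1-\pi_\tau)$. Therefore

$$
\mathbb ER_T\ge\tfrac45\,36^{-N}\sum_{\tau=N}^{T-1}\mathbb E\big[\pi_\tau(1-\pi_\tau)\big]. \tag{28}
$$

For (b), the expected binary entropy of $\pi_\tau$ is at least $H$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$. By Jensen's inequality each expectation in the sum is at least $H^2/4$.

For (a), put $m=\lfloor\frac14\log T\rfloor$ and $J=\lfloor z/2\rfloor$. We build a random task from a fixed dictionary, followed by $J$ independent random subwords of the dictionary, followed by zeros. Each subword will contain $m$ positions with $\pi_\tau=1/2$.

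If $z>\sqrt T$, the dictionary lists all binary words of length $m$, and each subword is one of them, chosen uniformly. For large $T$ the dictionary has $m2^m\le z/4$ letters.

If $z\le\sqrt T$, the dictionary is the word $U_m$ defined by

$$
U_0=0,\qquad U_{k+1}=U_kU_k1 .
$$

It has length less than $2^{m+1}$ and complexity at most $m+1$. To draw a subword, start with $0$. For $k=0,\dots,m-1$, append either $1$ or $U_k1$ according to a fair coin. Both choices turn a suffix of $U_k$ into a suffix of $U_{k+1}$, and they begin with different letters. So each coin gives a position with $\pi_\tau=1/2$.

In both cases, for large $T$, the random part lies in $[N,T)$ and $z_T\le z/4+J+3\le z$. By (28), the regret averaged over tasks is at least a constant times $Jm$. Some task in the support attains at least this average. ∎

## V. Examples

We evaluate the bounds on several families of tasks, under Assumption 1 and either Assumption 2 or Assumption 3. The controller is not told which family it faces. We take $\delta_t=0$ unless stated otherwise.

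### A. Unknown and Changing Periods

Suppose the task consists of $J$ stretches, each periodic with its own profile and a period of at most $P$. Then $z_T\le J(P+1)$. The regret is $O(JP\log T)$ for smooth tasks and $O(T^{8/9}(JP\log T)^{1/9})$ for constrained tasks. For $J=1$, the controller attains the optimal average cost sought in [1] without knowing the period.

### B. Jobs in Arbitrary Order

Suppose $J$ jobs are taken in any order from a catalogue whose label sequences have total length $\Lambda$. Then $z_T\le\Lambda+J$, and the regret for smooth tasks is $O((\Lambda+J)\log T)$. Beyond the price of learning the catalogue, each job adds $O(\log T)$ to the bound, however long it lasts.

### C. Non-Integer Periods

Suppose the data switch according to a schedule with $J$ pieces per cycle, but the cycle length is an arbitrary positive real number. For an irrational length the sampled task need not be periodic at all.

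A label word of length $k$ is determined by the position of the phase among $Jk$ points of the circle, so there are at most $Jk$ such words. A sequence with at most $Jk$ subwords of each length $k$ has $z_T=O(J\log T)$ [16]. The regret for smooth tasks is therefore $O(J\log^2T)$, uniformly in the cycle length.

If instead the data depend on the phase in a Lipschitz way, label each time by the one of $J$ equal arcs that contains its phase. Then $\delta_t=O(1/J)$, and Theorem 3 gives $O(J\log^2T+T/J^2)$. Choosing $J$ for the given $T$ yields $O(T^{1/3}\log^{4/3}T)$.

### D. Ergodic Tasks

Let the labels be stationary and ergodic on a finite alphabet, with entropy rate $H$. The number $n_T$ of phrases in the incremental Lempel–Ziv parsing satisfies $n_T=O(T/\log T)$ and, almost surely, $\limsup n_T\log n_T/T\le H$ [17], [18]. Since $z_T\le n_T$, it follows that $\limsup z_T\log T/T\le H$.

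Hence, almost surely, $\limsup R_T/T$ is at most $C_LH$ for smooth tasks and at most $CH^{1/9}$ for constrained tasks. On every task of zero entropy, the controller performs on average as well as one that knows the entire future. For problem (27), Theorem 5(b) shows that no controller has vanishing expected average regret when the entropy is positive.

## VI. Conclusions

For uniformly controllable, quadratically stabilized linear systems, LMPC does not need a period. It suffices to match the present with the past and to reuse each record at most once. With a horizon one step above the controllability index, this gives regret of optimal order $z\log T$ on smooth, strongly convex, unconstrained tasks. Under robustly invariant, strictly feasible hard constraints, it gives vanishing average regret whenever $z_T\log T=o(T)$. We do not expect the exponent $1/9$ to be sharp. The best rate under hard constraints, and the extension to nonconvex problems, remain open.
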